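# CROSS: Nonsymmetric Preconditioning and the Exact Limits of Noise Adaptivity in Stochastic Matrix Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the gradient of a nonconvex matrix objective can be made, in all row directions at once. Let $\Lambda$ bound the curvature, $\Sigma$ the noise covariance, and $\Delta$ the initial gap. After $N$ stochastic gradients, the answer is the convex region of Gram matrices $\Gamma$ satisfying
$$N\operatorname{tr}\big(\Lambda^{-1}\Gamma(\Gamma+\Sigma)^{-1}\Gamma\big)+\operatorname{tr}(\Lambda^{-1}\Gamma)\lesssim\Delta .$$
Every matrix in this region can be forced as a lower bound on $\mathbb E[\nabla f\,\nabla f^\top]$, against all randomized algorithms. Conversely, the region can always be reached. The constants are universal, and $\Lambda$ and $\Sigma$ need not commute.

We propose CROSS, which preconditions by the ratio of a cross moment to a second moment. Given $\Lambda$, it reaches the region after a polynomial burn-in without knowing $\Sigma$ or $\Delta$. It is therefore optimal for all monotone criteria on the expected Gram matrix simultaneously.

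The CROSS preconditioner is not symmetric, and we show that this matters. With fixed momentum, every deterministic rule for choosing symmetric left preconditioners can lose a factor of order $m^2$ on matrices with $m$ rows, and this order is sharp. With blocks, symmetry can cost the exponent: symmetric $2\times2$ blocks need $\Omega(\epsilon^{-4})$ gradients where nonsymmetric ones need $O(\epsilon^{-2})$.

## 1 Introduction

We study the problem
$$\min_{X\in\mathbb R^{m\times n}} f(X),$$
where $f$ is smooth, bounded below, possibly nonconvex, and accessible through unbiased stochastic gradients. The task is to output a point with a small gradient.

Shampoo and its descendants multiply the gradient by symmetric matrices built from its second moments. A recent example is NABLA (Li and Yuan 2026), which combines blockwise preconditioners with trajectory feedback. Its rate $\widetilde O(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ adapts to the noise level $\sigma$. However, this rate is the same for all block sizes, and tuned SGD attains it too. It does not say what matrix preconditioning can gain or which feedback is needed to gain it.

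The obstacle is that matrix problems have no single noise level and no single measure of stationarity. Noise and curvature can occupy different, nonorthogonal directions, and a preconditioner that helps in one norm can hurt in another. We therefore study the whole matrix $\mathbb E[\nabla f\,\nabla f^\top]$ at the output.

**Table 1.** Oracle calls needed for small accuracy $\epsilon$. The restricted methods use a left preconditioner and a fixed momentum coefficient.

| Setting | Criterion | Attainable | Restriction | Lower bound under it |
|---|---|---|---|---|
| Theorem 3(a) | Frobenius | $O(\Delta\epsilon^{-2})$ with $2\times2$ blocks | symmetric $2\times2$ blocks | $\Omega(\Delta\epsilon^{-4})$ |
| Theorem 3(b) | Frobenius | $O(m\Delta\epsilon^{-4})$ | symmetric | $\Omega(m^3\Delta\epsilon^{-4})$ |
| Theorem 4 | worst direction | $O(\sigma^2\Delta\epsilon^{-4})$ | second-moment feedback | $\Omega(m\sigma^2\Delta\epsilon^{-4})$ |

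The paper makes three contributions.

- **The optimal region.** We characterize the unavoidable gradient Gram matrices for every $\Lambda$, $\Sigma$ and $N$, with no logarithmic or dimensional gap (Theorem 1). Sharp minimax rates in the Frobenius and nuclear norms are special cases.
- **One algorithm for all criteria.** CROSS reaches the region under finite variance, with no learning rate and no bound on the gradients (Theorem 2).
- **The price of the usual design.** We determine the worst-case cost of symmetry and show that second-moment feedback is insufficient (Theorems 3 and 4).

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 describes CROSS, Section 5 gives the optimality results, and Section 6 gives the separations. Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

Scalar and coordinate-wise methods include AdaGrad (Duchi et al. 2011) and the signal-to-noise stepsizes of Schaul et al. (2013). The closest algorithm to ours is that of Zhuang, Cutkosky and Orabona (2019). They draw two independent gradients and learn a scalar or coordinate-wise stepsize from the quadratic descent bound. CROSS is a matrix form of their idea. Zhang et al. (2026) and Hu and Simchi-Levi (2026) also learn preconditioners online.

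One-sided methods keep one Gram factor. Our smoothness and noise assumptions are those of An et al. (2025), and Xie et al. (2025) prove nonconvex rates under related conditions. Tao et al. (2026) give tight algorithm-specific bounds for Muon and SGD under matrix noise. Zhang and Lin (2026) and Hübler et al. (2026) prove nuclear-norm lower bounds for general algorithms under scalar moment conditions. These nonconvex bounds concern a fixed norm and summarize curvature and noise by separate numbers.

Two-sided methods include Shampoo (Gupta et al. 2018) and NABLA. Li, Dong and Lin (2026) prove a nonconvex nuclear-norm rate for Shampoo. The factors in these methods are symmetric. Skew-symmetric drifts are known to speed up sampling (Hwang et al. 1993). Here they serve to move noise into flat directions.

Our lower bounds use the scalar results of Carmon et al. (2020) and Arjevani et al. (2023) as a black box. Section 6 follows the interpolation approach that Drori and Shamir (2020) used for SGD. The decomposition in Lemma 1(b) is the device behind reverse estimation in quantum statistics (Matsumoto 2005). In that language, general and symmetric preconditioners correspond to the right and symmetric logarithmic derivatives.

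## 3 Preliminaries

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_{S_p}$ for the Frobenius, spectral and Schatten norms. For $k\mid m$, the map $\mathcal P_k$ keeps the diagonal $k\times k$ blocks of a matrix and zeroes the rest. The symbol $\asymp$ hides only universal constants. Fix $\Delta>0$ and positive definite $\Lambda,\Sigma\in\mathbb R^{m\times m}$, and start from $X_1=0$.

**Assumption 1 (Bounded Gap).** $f(X_1)-\inf f\le\Delta$.

**Assumption 2 (Matrix Noise).** A call at $X$ returns $\nabla f(X)+\Xi$. Conditionally on $f$ and the past, $\mathbb E\,\Xi=0$ and $\mathbb E[\Xi\Xi^\top]\preceq\Sigma$.

**Assumption 3 (Matrix Smoothness).** For all $X,Y$,
$$\|\Lambda^{-1/2}(\nabla f(X)-\nabla f(Y))\|_F\le\|\Lambda^{1/2}(X-Y)\|_F .$$

For $m=1$ these are the usual assumptions of $L$-smoothness and bounded variance.

A *problem* consists of a width $n$, a possibly random function $f$, and an oracle, satisfying Assumptions 1–3. The *residual* of an algorithm is
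$$\bar\Gamma:=\mathbb E\big[\nabla f(X_{\rm out})\nabla f(X_{\rm out})^\top\big].$$
The expectation covers all randomness, and we consider algorithms for which it is finite.

A *criterion* is a continuous function $\Phi$ on positive semidefinite matrices that is nondecreasing in the Loewner order. Examples are $\operatorname{tr}\Gamma$, $\operatorname{tr}\Gamma^{1/2}$, $\max_i\Gamma_{ii}$ and $\|\Gamma\|_{\rm sp}$.

## 4 The CROSS Algorithm

### 4.1 The Best Linear Step

Suppose that the true gradient has Gram matrix $\Gamma$ and that $G$ is a stochastic gradient. By smoothness, the step $-PG$ decreases $f$ in expectation by at least half of
$$d_P(\Gamma):=2\operatorname{tr}(P\Gamma)-\operatorname{tr}\big(\Lambda P(\Gamma+\Sigma)P^\top\big).$$
The best choice is the Wiener filter $P=\Lambda^{-1}\Gamma(\Gamma+\Sigma)^{-1}$, which is generally not symmetric. Its value is
$$\psi_\Sigma(\Gamma):=\operatorname{tr}\big(\Lambda^{-1}\Gamma(\Gamma+\Sigma)^{-1}\Gamma\big).$$

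### 4.2 Blockwise Cross-Moment Feedback

The second moment $GG^\top$ estimates signal plus noise. The cross moment $G'G^\top$ of two successive samples at the same point estimates the signal alone. CROSS accumulates both and takes their ratio.

> **Algorithm 1** CROSS$(k)$
>
> **Input:** a curvature bound $\Lambda=\mathcal P_k(\Lambda)$, a batch size $b$, and a damping $\rho>0$.
>
> **Initialize:** $C_0=0$ and $L_0=\rho\Lambda$.
>
> **For** $t=1,\dots,T$:
> 1. Let $G_t$ be the average of $b$ calls at $X_t$, and $G_t'$ the average of $b$ further calls.
> 2. $L_t=L_{t-1}+\mathcal P_k(G_tG_t^\top)$.
> 3. $C_t=C_{t-1}+\mathcal P_k(G_t'G_t^\top)$.
> 4. $X_{t+1}=X_t-\Lambda^{-1}C_tL_t^{-1}G_t$.
>
> **Output:** a uniformly random point among $X_1,\dots,X_T$.

The method makes $N=2bT$ calls and keeps $O(mk)$ numbers of state between iterations. The choice $k=m$ allows any $\Lambda$.

## 5 Convergence Guarantees

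**Notation.** Define
$$F_N(\Gamma):=N\psi_\Sigma(\Gamma)+\operatorname{tr}(\Lambda^{-1}\Gamma),$$
$$\mathcal R_N(\Delta):=\{\Gamma\succeq0:F_N(\Gamma)\le\Delta\},\qquad V_N(\Phi,\Delta):=\max_{\Gamma\in\mathcal R_N(\Delta)}\Phi(\Gamma).$$
Let $S:=\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ have eigenvalues $\mu_i$ and orthonormal eigenvectors $e_i$. Set
$$\mathcal C(\Lambda,\Sigma):=\sum_{i,j}\frac{2\mu_i\mu_j}{\mu_i+\mu_j}\,(e_i^\top\Lambda e_j)^2 .$$

We begin with the algebra of $\psi_\Sigma$. Part (b) below writes it as a sum of scalar rates along directions that need not be orthogonal. This is why the upper and lower bounds match.

**Lemma 1** (Proof in Appendix B.1, Basic Properties). *Let $\Gamma\succeq0$.*

*(a) $\psi_\Sigma(\Gamma)=\max_Pd_P(\Gamma)$, so $\psi_\Sigma$ is convex. For $a\ge1$ we have $\psi_\Sigma(a\Gamma)\le a^2\psi_\Sigma(\Gamma)$, and $\psi_\Sigma\le a\psi_{\Sigma'}$ whenever $0\prec\Sigma'\preceq a\Sigma$.*

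*(b) There are vectors $u_1,\dots,u_m$ with $u_j^\top\Lambda^{-1}u_j=1$, and numbers $s_j\ge\mu_{\min}$ and $\gamma_j\ge0$, such that*
$$\Sigma=\sum_js_ju_ju_j^\top,\qquad\Gamma=\sum_j\gamma_j^2u_ju_j^\top,\qquad\psi_\Sigma(\Gamma)=\sum_j\frac{\gamma_j^4}{\gamma_j^2+s_j}.$$

*(c) We can write $\Gamma=\Gamma_1+\Gamma_2$ with $\Gamma_1,\Gamma_2\succeq0$ and*
$$\operatorname{tr}(\Lambda^{-1}\Gamma_1\Sigma^{-1}\Gamma_1)+\operatorname{tr}(\Lambda^{-1}\Gamma_2)\le2\psi_\Sigma(\Gamma).$$
*If $2\psi_\Sigma(\Gamma)\le\mu_{\min}$, we can take $\Gamma_2=0$.*

*(d) $(\operatorname{tr}\Gamma)^2\le\mathcal C\operatorname{tr}(\Lambda^{-1}\Gamma\Sigma^{-1}\Gamma)$. Equality holds for some $\Gamma_*\succeq0$ with $\operatorname{tr}\Gamma_*=\mathcal C$ and $\operatorname{tr}(\Lambda^{-1}\Gamma_*)=\operatorname{tr}\Sigma$.*

Next consider a fixed preconditioner. Let SGD$(P)$ iterate $X_{t+1}=X_t-PG_t$ with one call per step. It outputs $X_t$, for $t\le N$, with probability proportional to $N+1-t$. Put
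$$F_{N,P}(\Gamma):=Nd_P(\Gamma)+\operatorname{tr}(\Lambda^{-1}\Gamma).$$

**Lemma 2** (Proof in Appendix B.2, Avoiding a Convex Set). *On every problem, SGD$(P)$ satisfies $F_{N,P}(\bar\Gamma)\le4\Delta$.*

*Let $\mathcal B$ be a convex set of positive semidefinite matrices. Let $\mathcal Q$ be either a nonempty compact convex set of preconditioners or all of $\mathbb R^{m\times m}$. Suppose that $\max_{P\in\mathcal Q}F_{N,P}\ge5\Delta$ throughout $\mathcal B$. Then there is $P\in\mathcal Q$ such that SGD$(P)$ has $\bar\Gamma\notin\mathcal B$ on every problem.*

These two lemmas lead to the main characterization.

**Theorem 1** (The Optimal Region, Proof in Appendix B.3). *There is a universal $c_0\in(0,1]$ such that the following hold for all $m,N,\Lambda,\Sigma,\Delta$.*

*(a) For every $\Gamma\in\mathcal R_N(c_0\Delta)$ there is a problem, with i.i.d. samples, on which every randomized algorithm making $N$ calls has*
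$$\bar\Gamma\succeq\Gamma .$$
*On this problem, $\mathbb E\|\nabla f(X_{\rm out})\|\ge\|\Gamma^{1/2}\|$ for every unitarily invariant norm.*

*(b) On every problem, some algorithm making $N$ calls has $\bar\Gamma\in\mathcal R_N(5\Delta)$. Hence, for every criterion,*
$$V_N(\Phi,c_0\Delta)\ \le\ \sup_{\rm problems}\ \inf_{\rm algorithms}\Phi(\bar\Gamma)\ \le\ V_N(\Phi,5\Delta).$$

*(c) If $\Phi$ is quasi-concave, there is one matrix $P$ such that SGD$(P)$ has $\Phi(\bar\Gamma)\le V_N(\Phi,5\Delta)$ on every problem.*

For the standard norms this gives ordinary minimax rates.

**Corollary 1** (Proof in Appendix B.4). *For $1\le p\le2$ and every $N$,*
$$\inf_{\rm algorithms}\ \sup_{\rm problems}\mathbb E\|\nabla f(X_{\rm out})\|_{S_p}\asymp\max_{\Gamma\in\mathcal R_N(\Delta)}\|\Gamma^{1/2}\|_{S_p}.$$
*For $p=2$ and $N\ge(\operatorname{tr}\Sigma)^2/(\mathcal C\Delta)$, both sides are of order*
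$$\Big(\frac{\|\Lambda\|_{\rm sp}\Delta}{N}\Big)^{1/2}+\Big(\frac{\mathcal C(\Lambda,\Sigma)\,\Delta}{N}\Big)^{1/4}.$$

In these norms, momentum, orthogonalization and right preconditioning cannot improve the worst case of the best fixed left preconditioner by more than a constant.

The usual SGD bound has $\operatorname{tr}(\Lambda\Sigma)$ in place of $\mathcal C$. Since
$$\operatorname{tr}(\Lambda\Sigma)=\sum_{i,j}\frac{\mu_i+\mu_j}2(e_i^\top\Lambda e_j)^2,$$
optimal preconditioning replaces arithmetic means by harmonic means. The two quantities agree when $\Lambda$ and $\Sigma$ commute. The example in Theorem 3(a) shows that the gain over SGD can otherwise be unbounded.

The algorithm in Theorem 1(b) depends on the distribution of the problem. The matrix in Theorem 1(c) depends on $\Sigma$, $\Delta$ and $\Phi$. CROSS removes these dependencies. Define
$$\nu:=\operatorname{tr}(\Lambda^{-1}\Sigma),\qquad\ell_T:=k\ln\Big(1+\frac{T(2\Delta+3T\nu)}\rho\Big),$$
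$$\Delta_T:=\Delta+\frac{\nu\ell_T}b,\qquad\Sigma_T:=\mathcal P_k(\Sigma)+\frac{b\rho}T\Lambda .$$

**Lemma 3** (Proof in Appendix B.5, Logarithmic Cost of Learning). *For every $T$, and also for singular $\Sigma$, CROSS$(k)$ satisfies*
$$T\,\psi_{\Sigma_T/b}\big(\mathcal P_k(\bar\Gamma)\big)\le2\Delta_T,\qquad\operatorname{tr}(\Lambda^{-1}\bar\Gamma)\le2\Delta_T .$$

**Theorem 2** (Simultaneous Noise-Adaptive Optimality, Proof in Appendix B.6). *Run CROSS$(k)$ with $N=2bT$ calls.*

*(a) For all $b$, $T$ and $\Sigma\succeq0$,*
$$\mathbb E\|\nabla f(X_{\rm out})\|_F^2\le\sqrt{\frac{8\,\mathcal C(\Lambda,\Sigma_T)\,\Delta_T}N}+\frac{8\|\Lambda\|_{\rm sp}(b\Delta+\nu\ell_T)}N .$$

*(b) Suppose that $\Sigma=\mathcal P_k(\Sigma)\succ0$, $\ b\ge\nu\ell_T/\Delta$, and $T\ge b\max\{8\Delta,\rho\}/\mu_{\min}$. Then, on every problem,*
$$\mathcal P_k(\bar\Gamma)\in\mathcal R_N(36\Delta).$$
*In particular, CROSS$(m)$ has $\Phi(\bar\Gamma)\le V_N(\Phi,36\Delta)$ for all criteria at once.*

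The choice $b=\lceil T^{1/3}\rceil$ uses no information about the problem. It meets the conditions of (b) after a polynomial burn-in that does not depend on $n$. With $b=1$ the method is horizon-free, and (a) gives gradient norm $O(T^{-1/2})$ when the noise vanishes.

Part (b) also shows when small blocks suffice. If $\Lambda$ and $\Sigma$ have blocks of size $k$, then CROSS$(k)$ is optimal for every criterion with $\Phi(\Gamma)\le\Phi(\mathcal P_k(\Gamma))$. This includes $\operatorname{tr}\Gamma$, $\operatorname{tr}\Gamma^{1/2}$ and $\max_i\Gamma_{ii}$.

## 6 The Price of Symmetry

### 6.1 Setup

A *left-preconditioned method* with momentum coefficient $\alpha\in(0,1]$ iterates
$$M_t=(1-\alpha)M_{t-1}+\alpha G_t,\qquad X_{t+1}=X_t-P_tM_t,\qquad M_0=0,$$
with one call per step. The matrix $P_t$ may be any deterministic function of $G_1,\dots,G_t$. The rule may also know $\Lambda$, $\Sigma$, $\Delta$ and $T$.

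SGD with momentum, one-sided Shampoo, NABLA with right exponent zero, and Muon with exponential averaging all have this form with symmetric $P_t$.

**Lemma 4** (Proof in Appendix C.1, Stalling). *Fix $T$, $\Gamma\succeq0$, $0\preceq\Sigma'\preceq\Sigma$, and a left-preconditioned method of width $n=m3^T$. There are a function and an oracle satisfying Assumptions 2 and 3 such that, on every trajectory and for all $s\ne t$ in $\{1,\dots,T\}$,*
$$G_tG_t^\top=\Gamma+\Sigma',\qquad G_tG_s^\top=\Gamma .$$
*Moreover, $\nabla f(X_t)\nabla f(X_t)^\top=\Gamma$ for all $t\le T+1$, and*
$$f(X_1)-\inf f\le\tfrac12\operatorname{tr}(\Lambda^{-1}\Gamma)+\max\sum_{s\le t}\Big(|\operatorname{tr}(P_s\Gamma)|-\frac{\alpha^2}{32}\operatorname{tr}(\Lambda P_s\Sigma'P_s^\top)\Big).$$
*The maximum is over all trajectories and all $0\le t\le T$.*

### 6.2 Symmetric Preconditioners

**Theorem 3** (Proof in Appendix C.2).

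*(a) For each $\delta\in(0,1]$ there are $\Lambda,\Sigma\in\mathbb R^{4\times4}$, of spectral norm at most $2$, with the following two properties.*

- *For a fixed nonsymmetric $P$ with $2\times2$ diagonal blocks, SGD$(P)$ has $\mathbb E\|\nabla f(X_{\rm out})\|_F^2\le16\Delta/N+4\delta$ on every problem.*
- *Let $\epsilon^2\le\Delta$. For every left-preconditioned method with symmetric $2\times2$ diagonal blocks, some problem keeps $\|\nabla f(X_t)\|_F=\epsilon$ for all $t\le\alpha^2\Delta/(16\epsilon^4)$.*

*(b) For each $m$ there are $\Lambda,\Sigma$ with $\mathcal C(\Lambda,\Sigma)\le6m$ and the following property for all sufficiently small $\epsilon$. For every left-preconditioned method with symmetric $P_t$, some problem keeps $\|\nabla f(X_t)\|_F\ge\epsilon$ for all $t\le\alpha^2m^3\Delta/(80\epsilon^4)$.*

*(c) Let $\Lambda,\Sigma$ be arbitrary, and suppose that $r$ intervals of the form $[a,2a]$ cover the spectrum of $S$. For every quasi-concave criterion there is a symmetric $P\succeq0$ such that SGD$(P)$ has $\Phi(\bar\Gamma)\le V_N(\Phi,10r^2\Delta)$ on every problem.*

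Taking $\delta\le\epsilon^2/16$ in (a) separates $\epsilon^{-2}$ from $\epsilon^{-4}$ at the same block size.

For dense preconditioners, (c) bounds the cost of symmetry in the $\epsilon^{-4}$ term by $O(r^2)$, where one can take
$$r\le\min\{m,\ 1+\log_2(\mu_{\max}/\mu_{\min})\}.$$
Part (b) attains this order with $r=m$.

### 6.3 Second-Moment Feedback

A left-preconditioned method uses *second-moment feedback* if $P_t$ depends on the observations only through $G_sG_s^\top$ and $\|M_s\|_F$ for $s\le t$. Symmetry is not required. This class contains every prescribed schedule of preconditioners, as well as NABLA with right exponent zero.

**Theorem 4** (Proof in Appendix C.3). *Let $\Lambda=I$, $\Sigma=\sigma^2I$ and $\epsilon^2\le\min\{\Delta,\sigma^2/2\}$. For every method with second-moment feedback, some problem keeps one fixed row of $\nabla f(X_t)$ at norm $\epsilon$ for all*
$$t\le\frac{\alpha^2\,m\,\sigma^2\Delta}{128\,\epsilon^4}.$$
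*In contrast, under the conditions of Theorem 2(b), CROSS$(m)$ satisfies*
$$\|\bar\Gamma\|_{\rm sp}\le36\Delta/N+6\sigma\sqrt{\Delta/N}.$$

Thus quasi-concavity cannot be dropped from Theorem 1(c). For the worst-direction criterion, feedback saves a factor of order $m$ even when $\Lambda$ and $\Sigma$ are known. Second moments do not supply that feedback.

### 6.4 Boundaries of the Results

The results have four limitations.

1. CROSS needs a valid curvature bound $\Lambda$. It adapts to the noise, the gap and the criterion, but not to unknown curvature.
2. The lower bounds let $n$ grow with the budget. The growth is exponential in Lemma 4, whose noise also depends on the history.
3. General criteria act on the expected Gram matrix. We do not determine the optimal value of $\mathbb E\|\nabla f\|_{\rm sp}$.
4. Theorems 3 and 4 do not cover right preconditioners, and they weaken as $\alpha\to0$. Theorem 1(a) has neither restriction.

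## 7 Conclusion

Under matrix bounds on curvature and noise, the limits of stochastic nonconvex optimization are set by the decrease of a single Wiener-filtered step. This quantity defines a convex region of gradient Gram matrices that no algorithm can improve upon beyond constants. CROSS reaches the region using a cross moment and a nonsymmetric preconditioner. Among left-preconditioned methods with fixed momentum, giving up either ingredient has a provable cost.

# Appendix

Appendix A fixes a change of variables and states two supporting lemmas. Appendices B and C prove the results of Sections 5 and 6.

## A Notations and Supporting Lemmas

### A.1 Notations

*Whitened coordinates* are given by
$$X\mapsto\Lambda^{1/2}X,\quad G\mapsto\Lambda^{-1/2}G,\quad\Gamma\mapsto\Lambda^{-1/2}\Gamma\Lambda^{-1/2},\quad\Sigma\mapsto S,\quad P\mapsto\Lambda^{1/2}P\Lambda^{1/2}.$$
This change turns $\Lambda$ into $I$. It preserves $d_P$, $\psi$, $F_N$, the Loewner order and the symmetry of $P$. If $\Lambda$ is block diagonal, it also commutes with $\mathcal P_k$.

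In whitened coordinates $\nabla f$ is $1$-Lipschitz, so
$$2\big(f(X)-f(X-D)\big)\ge2\langle\nabla f(X),D\rangle-\|D\|_F^2,\qquad\|\nabla f(X)\|_F^2\le2\big(f(X)-\inf f\big).\tag{1}$$

### A.2 Supporting Lemmas

**Lemma 5** (Scalar Lower Bound; Arjevani et al. 2023, Carmon et al. 2020). *There is a universal $c_0\in(0,1]$ with the following property. Let $\gamma,\delta,s>0$ and $N\ge1$ satisfy*
$$\gamma^2\le c_0\delta,\qquad N\gamma^4\le c_0\delta(s+\gamma^2).$$
*Then there are a dimension $d$, a random function $h:\mathbb R^d\to\mathbb R$, and an unbiased gradient oracle with i.i.d. samples and variance at most $s$, such that:*

- *$\nabla h$ is $1$-Lipschitz and $h(0)-\inf h\le\delta$;*
- *the output $x$ of every randomized algorithm making $N$ calls satisfies $\mathbb E\|\nabla h(x)\|\ge\gamma$.*

For $s\ge\gamma^2$ this is Theorem 3 of Arjevani et al., with the output counted as one more query. For $s<\gamma^2$ it is the noiseless lower bound of Carmon et al. for randomized algorithms. Both use a randomly rotated function whose distribution does not depend on the algorithm.

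The next lemma is a special case of known interpolation results (Azagra et al. 2018; Drori and Shamir 2020). We include its short proof.

**Lemma 6** (Interpolation with a Common Gradient). *Let finitely many points $x_a$, values $f_a$, and a vector $g$ satisfy*
$$|f_a-f_{a'}-\langle g,x_a-x_{a'}\rangle|\le\tfrac14\|x_a-x_{a'}\|^2\qquad\text{for all }a,a'.$$
*Then some $f$ with $1$-Lipschitz gradient has $f(x_a)=f_a$, $\nabla f(x_a)=g$, and $\inf f\ge\min_af_a-\frac12\|g\|^2$.*

*Proof.* Let $u_a^\pm(x)=f_a+\langle g,x-x_a\rangle\pm\frac12\|x-x_a\|^2$. Since $\frac12\|x-x_a\|^2+\frac12\|x-x_{a'}\|^2\ge\frac14\|x_a-x_{a'}\|^2$, we have $u_{a'}^-\le u_a^+$ for all $a,a'$.

Write $u_a^+(x)+\frac12\|x\|^2=\|x-z_a\|^2+c_a$. With $\lambda$ ranging over the simplex and $z_\lambda=\sum_a\lambda_az_a$, define
$$H(x)=\min_\lambda\Big\{\|x-z_\lambda\|^2+\sum_a\lambda_ac_a\Big\},\qquad f(x)=H(x)-\tfrac12\|x\|^2 .$$
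The function $H$ is a Moreau envelope of a polyhedral convex function. Hence $\nabla f(x)=x-2\operatorname{prox}(x)$, which is $1$-Lipschitz. Clearly $f\le u_a^+$ for every $a$.

Suppose that $v$ is convex and $v\le\|\cdot-z_a\|^2+c_a$ for all $a$. Then, for every $\lambda$,
$$v(x)\le\sum_a\lambda_av(z_a+x-z_\lambda)\le\|x-z_\lambda\|^2+\sum_a\lambda_ac_a,$$
so $v\le H$. Taking $v=u_a^-+\frac12\|\cdot\|^2$ gives $u_a^-\le f\le u_a^+$, which fixes the value and gradient at $x_a$. Taking $v=\min_af_a-\frac12\|g\|^2+\frac12\|\cdot\|^2$ gives the lower bound. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 1

**Part (a).** Completing the square in $P$ gives the variational formula. Each $d_P$ is affine in $\Gamma$, so $\psi_\Sigma$ is convex. The two inequalities follow from $a\Gamma+\Sigma\succeq\Gamma+\Sigma$ and $\Gamma+\Sigma'\preceq a(\Gamma+\Sigma)$.

**Part (b).** Diagonalize $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}=\sum_jr_jv_jv_j^\top$ with orthonormal $v_j$. Put
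$$s_j=v_j^\top\Sigma^{1/2}\Lambda^{-1}\Sigma^{1/2}v_j,\qquad u_j=\Sigma^{1/2}v_j/\sqrt{s_j},\qquad\gamma_j^2=r_js_j .$$
The matrix $\Sigma^{1/2}\Lambda^{-1}\Sigma^{1/2}$ has the same spectrum as $S$, so $s_j\ge\mu_{\min}$. The expansions of $\Sigma$ and $\Gamma$ are immediate. Moreover,
$$\Gamma(\Gamma+\Sigma)^{-1}\Gamma=\Sigma^{1/2}\Big(\sum_j\frac{r_j^2}{1+r_j}v_jv_j^\top\Big)\Sigma^{1/2}=\sum_j\frac{\gamma_j^4}{\gamma_j^2+s_j}u_ju_j^\top .$$
Multiply by $\Lambda^{-1}$ and take the trace.

**Part (c).** Let $\Gamma_1$ collect the terms with $\gamma_j^2\le s_j$, and let $\Gamma_2$ collect the rest. The left side equals $\sum_j\min\{\gamma_j^4/s_j,\gamma_j^2\}$, which is at most $2\psi_\Sigma(\Gamma)$. If some $\gamma_j^2>s_j$, then $2\psi_\Sigma(\Gamma)>s_j\ge\mu_{\min}$.

**Part (d).** In the basis $(e_i)$, let $W_{ij}$ be the entries of $\Lambda$ and $Y_{ij}$ those of $\Lambda^{-1/2}\Gamma\Lambda^{-1/2}$. Put $K_{ij}=2\mu_i\mu_j/(\mu_i+\mu_j)$. Then
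$$\operatorname{tr}\Gamma=\sum_{i,j}W_{ij}Y_{ij},\qquad\operatorname{tr}(\Lambda^{-1}\Gamma\Sigma^{-1}\Gamma)=\sum_{i,j}Y_{ij}^2/K_{ij}.$$
Cauchy–Schwarz gives the inequality, with equality at $Y_{ij}=W_{ij}K_{ij}$.

The matrix $K$ is positive semidefinite because $K_{ij}=2\int_0^\infty e^{-x/\mu_i}e^{-x/\mu_j}\,dx$. By the Schur product theorem, this choice of $Y$ is positive semidefinite. Its trace is $\sum_iW_{ii}\mu_i=\operatorname{tr}\Sigma$. ∎

### B.2 Proof of Lemma 2

Use whitened coordinates. Let $a_t=\mathbb E[f(X_t)-\inf f]$, $\ \Gamma^{(t)}=\mathbb E[\nabla f(X_t)\nabla f(X_t)^\top]$, and $w_t=N+1-t$. By (1),
$$d_P(\Gamma^{(t)})\le2(a_t-a_{t+1}),\qquad\frac{w_t}N\operatorname{tr}\Gamma^{(t)}\le2a_t .$$
Summation by parts gives $\sum_{t\le N}w_t(a_t-a_{t+1})\le(N+1)a_1-\sum_{t\le N}a_t$. Therefore
$$\sum_{t\le N}w_t\Big(d_P(\Gamma^{(t)})+\frac1N\operatorname{tr}\Gamma^{(t)}\Big)\le2(N+1)\Delta .$$
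Since $d_P$ is affine and $\sum_tw_t=N(N+1)/2$, this says $F_{N,P}(\bar\Gamma)\le4\Delta$.

For the second claim we may assume that $\mathcal B$ is nonempty. The Wiener filter $\Gamma(\Gamma+S)^{-1}$ equals $S^{1/2}QS^{-1/2}$ with $0\preceq Q\preceq I$, so it is bounded uniformly in $\Gamma$. If $\mathcal Q=\mathbb R^{m\times m}$, we may thus replace it by a compact ball.

The function $F_{N,P}(\Gamma)$ is continuous, concave in $P$, and affine in $\Gamma$. Sion's (1958) minimax theorem gives
$$\max_{P\in\mathcal Q}\inf_{\Gamma\in\mathcal B}F_{N,P}(\Gamma)=\inf_{\Gamma\in\mathcal B}\max_{P\in\mathcal Q}F_{N,P}(\Gamma)\ge5\Delta .$$
For a maximizing $P$, the first claim shows that $\bar\Gamma\notin\mathcal B$. ∎

### B.3 Proof of Theorem 1

**Part (a).** Decompose $\Gamma$ by Lemma 1(b), and discard the indices with $\gamma_j=0$. Put
$$\delta_j=\frac1{c_0}\Big(\frac{N\gamma_j^4}{\gamma_j^2+s_j}+\gamma_j^2\Big).$$
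Then $\sum_j\delta_j=F_N(\Gamma)/c_0\le\Delta$. Take independent functions $h_j$ and oracles from Lemma 5, with parameters $(\gamma_j,\delta_j,s_j)$.

Give each $h_j$ its own group of columns $X^{(j)}\in\mathbb R^{m\times d_j}$, and define
$$f(X)=\sum_jh_j\big(X^{(j)\top}u_j\big).$$
The $j$th group of $\nabla f$ is $u_j\nabla h_j^\top$. The oracle replaces each $\nabla h_j$ by its stochastic estimate.

The gap is at most $\sum_j\delta_j\le\Delta$. The groups are disjoint, so $\mathbb E[\Xi\Xi^\top]\preceq\sum_js_ju_ju_j^\top\preceq\Sigma$. Since $\|\Lambda^{-1/2}u_j\|=1$, we have
$$\|\Lambda^{-1/2}u_jy^\top\|_F=\|y\|,\qquad\|D^\top u_j\|\le\|\Lambda^{1/2}D\|_F$$
for all $y$ and $D$. This gives Assumption 3 within each group, and hence overall.

Fix $j$. Any algorithm for $f$ yields a randomized algorithm for $h_j$ with the same number of calls, by simulating the other functions and oracles. Hence $\mathbb E\|\nabla h_j\|\ge\gamma_j$ at the output. It follows that
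$$\bar\Gamma=\sum_j\mathbb E\|\nabla h_j\|^2\,u_ju_j^\top\succeq\Gamma .$$

Finally, let $U$ have columns $u_j$. The gradient has the same nonzero singular values as $U\operatorname{diag}(\|\nabla h_j\|)$. For a unitarily invariant norm, the map $x\mapsto\|U\operatorname{diag}(x)\|$ is convex and even in each coordinate. It is therefore nondecreasing on the nonnegative orthant. Jensen's inequality gives
$$\mathbb E\|\nabla f(X_{\rm out})\|\ge\|U\operatorname{diag}(\gamma)\|=\|\Gamma^{1/2}\| .$$

**Part (b).** Fix a problem, and let $\mathcal B$ be the set of residuals of all algorithms making $N$ calls. This set is convex because algorithms can be mixed. If $F_N>5\Delta$ throughout $\mathcal B$, Lemma 2 would produce such an algorithm with residual outside $\mathcal B$, a contradiction. The displayed bounds follow from this and from (a).

**Part (c).** The set $\{\Gamma\succeq0:\Phi(\Gamma)>V_N(\Phi,5\Delta)\}$ is convex, and $F_N>5\Delta$ on it. Apply Lemma 2. ∎

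### B.4 Proof of Corollary 1

Let $\Phi(\Gamma)=(\operatorname{tr}\Gamma^{p/2})^{2/p}$. The function $\operatorname{tr}\Gamma^{p/2}$ is concave and monotone. Hence $\Phi$ is a quasi-concave criterion, and Jensen's inequality gives $\mathbb E\|\nabla f(X_{\rm out})\|_{S_p}\le\Phi(\bar\Gamma)^{1/2}$.

Since $F_N$ is convex with $F_N(0)=0$, and $\Phi$ is homogeneous of degree one, we have $V_N(\Phi,a\Delta)\ge aV_N(\Phi,\Delta)$ for $a\le1$. Theorem 1(a) and (c) now give the first claim.

For $p=2$, Lemma 1(c) and (d) give
$$V_N(\operatorname{tr},\Delta)\le\sqrt{2\mathcal C\Delta/N}+2\|\Lambda\|_{\rm sp}\Delta/N .$$
For the lower bound we exhibit two points of $\mathcal R_N(\Delta)$.

First, let $u$ be a top unit eigenvector of $\Lambda$, and take $\Gamma=\frac{\|\Lambda\|_{\rm sp}\Delta}{2N}uu^\top$. Since $\psi_\Sigma(\Gamma)\le\operatorname{tr}(\Lambda^{-1}\Gamma)$, we have $F_N(\Gamma)\le\Delta$.

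Second, take $\Gamma=\eta\Gamma_*$ with $\eta=\frac12\sqrt{\Delta/(N\mathcal C)}$. The condition on $N$ gives
$$F_N(\Gamma)\le N\eta^2\mathcal C+\eta\operatorname{tr}\Sigma\le\Delta,\qquad\operatorname{tr}\Gamma=\tfrac12\sqrt{\mathcal C\Delta/N}.\qquad∎$$

### B.5 Proof of Lemma 3

Use whitened coordinates. Then $L_0=\rho I$, and the step is $D_t=P_tG_t$ with $P_t=C_tL_t^{-1}$. Write $g_t=\nabla f(X_t)$ and $\Xi_t'=G_t'-g_t$. A superscript $I$ denotes a block of rows, or the corresponding diagonal block of a square matrix.

*Integrability.* Let $Z=[G_1^I,\dots,G_t^I]$. Then
$$D_t^I=[G_1'^I,\dots,G_t'^I]\,Z^\top(\rho I+ZZ^\top)^{-1}G_t^I .$$
The factor after the bracket has spectral norm at most one. Thus $\|D_t\|_F^2\le\sum_{s\le t}\|G_s'\|_F^2$. By induction, all iterates and gradients are square integrable.

*Comparison with a fixed matrix.* Among block-diagonal matrices, $P_t$ minimizes
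$$H_t(P)=\rho\|P\|_F^2+\sum_{s\le t}\|G_s'-PG_s\|_F^2 .$$
Hence $H_t(P_t)\ge H_{t-1}(P_{t-1})+\|G_t'-D_t\|_F^2$, where $P_0=0$. For every block-diagonal $P$, it follows that
$$\sum_{s\le t}\|G_s'-D_s\|_F^2\le H_t(P).\tag{2}$$

*Descent.* By (1),
$$2\big(f(X_t)-f(X_{t+1})\big)\ge\|G_t'\|_F^2-\|G_t'-D_t\|_F^2-2\langle\Xi_t',D_t\rangle .\tag{3}$$
Put $K_t^I=G_t^{I\top}(L_t^I)^{-1}G_t^I$. The matrix $D_t^I-\Xi_t'^IK_t^I$ is determined before $G_t'$ is drawn. Conditionally on that past, $\Xi'_t$ has mean zero and $\mathbb E[\Xi_t'\Xi_t'^\top]\preceq S/b$. Therefore
$$\mathbb E\langle\Xi_t',D_t\rangle=\sum_I\mathbb E\operatorname{tr}\big(\Xi_t'^IK_t^I\Xi_t'^{I\top}\big)\le\frac1b\sum_I\operatorname{tr}(S^I)\,\mathbb E\|K_t^I\|_{\rm sp}.$$
Let $\ell=\max_I\mathbb E\sum_{t\le T}\|K_t^I\|_{\rm sp}$. Summing (3) and using (2), we obtain, for $t\le T$ and deterministic block-diagonal $P$,
$$2\,\mathbb E[f(X_{t+1})-\inf f]+\sum_{s\le t}\mathbb E\big[2\langle G_s',PG_s\rangle-\|PG_s\|_F^2\big]-\rho\|P\|_F^2\le2\Delta+\frac{2\nu\ell}b.\tag{4}$$

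*Bounding $\ell$.* We use the standard log-determinant argument (see Azoury and Warmuth 2001). The nonzero eigenvalues of $K_t^I$ are those of $I-(L_t^I)^{-1/2}L_{t-1}^I(L_t^I)^{-1/2}$, so they lie in $(0,1)$. Since $x\le-\ln(1-x)$,
$$\|K_t^I\|_{\rm sp}\le\min\{1,\ \ln\det L_t^I-\ln\det L_{t-1}^I\}.$$
In particular, $\ell\le T$. Taking $P=0$ in (4) and using (1) gives
$$\mathbb E\|g_t\|_F^2\le2\Delta+2\nu\ell/b\qquad(t\le T).\tag{5}$$
Thus $\mathbb E\sum_{t\le T}\|G_t\|_F^2\le T(2\Delta+3T\nu)$. Also,
$$\ln\det(L_T^I/\rho)\le k\ln\Big(1+\rho^{-1}\sum_{t\le T}\|G_t\|_F^2\Big).$$
Jensen's inequality now gives $\ell\le\ell_T$. Averaging (5) proves the second claim of the lemma.

*Conclusion.* Put $\hat\Gamma=\mathcal P_k(\bar\Gamma)$. For block-diagonal $P$, inequality (4) at $t=T$ implies
$$T\Big[2\operatorname{tr}(P\hat\Gamma)-\operatorname{tr}\Big(P\Big(\hat\Gamma+\frac{\mathcal P_k(S)}b+\frac\rho TI\Big)P^\top\Big)\Big]\le2\Delta_T .$$
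The unconstrained maximizer of the bracket is block diagonal. By Lemma 1(a), its value is $\psi_{\Sigma_T/b}(\hat\Gamma)$. ∎

### B.6 Proof of Theorem 2

Apply Lemma 1(c) to $\hat\Gamma=\mathcal P_k(\bar\Gamma)$ with covariance $\Sigma_T/b$. By Lemma 3,
$$b\operatorname{tr}(\Lambda^{-1}\Gamma_1\Sigma_T^{-1}\Gamma_1)+\operatorname{tr}(\Lambda^{-1}\Gamma_2)\le4\Delta_T/T .\tag{6}$$

**Part (a).** Lemma 1(d) and (6) give $\operatorname{tr}\Gamma_1\le\sqrt{8\mathcal C(\Lambda,\Sigma_T)\Delta_T/N}$. Also $\operatorname{tr}\Gamma_2\le8\|\Lambda\|_{\rm sp}b\Delta_T/N$. Add these bounds and use $\operatorname{tr}\hat\Gamma=\operatorname{tr}\bar\Gamma$.

**Part (b).** The hypotheses give
$$\Delta_T\le2\Delta,\qquad\Sigma\preceq\Sigma_T\preceq2\Sigma,\qquad4\Delta_T/T\le\mu_{\min}/b .$$
By the last statement of Lemma 1(c), we may take $\Gamma_2=0$. Then (6) yields
$$N\psi_\Sigma(\hat\Gamma)\le2N\operatorname{tr}(\Lambda^{-1}\hat\Gamma\Sigma_T^{-1}\hat\Gamma)\le16\Delta_T\le32\Delta .$$
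Lemma 3 gives $\operatorname{tr}(\Lambda^{-1}\hat\Gamma)\le4\Delta$. Hence $F_N(\hat\Gamma)\le36\Delta$. ∎

## C Proofs for Section 6

### C.1 Proof of Lemma 4

Use whitened coordinates. Let $S'$ be the image of $\Sigma'$, and put $q(P)=\operatorname{tr}(PS'P^\top)$. We first prescribe the observations and then fit a function to them.

*The observations.* Reserve $m$ signal columns, and let $g$ equal $\Gamma^{1/2}$ there and zero elsewhere. Reserve a further group of $2m$ columns for each word over $\{1,2,3\}$ of length less than $T$. This uses $m3^T$ columns in total.

Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors with sum zero. Draw independent uniform letters $j_1,j_2,\dots$. Let $\Xi_t$ equal $S'^{1/2}\otimes v_{j_t}^\top$ in the group labeled $j_1\cdots j_{t-1}$, and zero elsewhere. This noise is conditionally centered, and $\Xi_t\Xi_t^\top=S'$.

Feed the method $G_t=g+\Xi_t$. The claimed identities for $G_tG_s^\top$ hold because the columns are disjoint. Each word $w$ of length $t\le T$ determines matrices $P_1,\dots,P_t$ and the next iterate $X_w$. Assign it the value
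$$f_w=\langle g,X_w\rangle+H_w,\qquad H_w=\frac{\alpha^2}{32}\sum_{s\le t}q(P_s).$$

*The interpolation condition.* In the columns of $\Xi_s$, the point $X_w$ equals $-Z_s\Xi_s$, where
$$Z_s=\alpha\sum_{i=s}^t(1-\alpha)^{i-s}P_i .$$
Let $w'$ be another word, and let $r$ be the length of the longest common prefix of $w$ and $w'$. Put $A=\sum_{s=r+1}^tq(Z_s)$, and define $Z_s'$ and $A'$ in the same way for $w'$.

We have $\alpha P_s=Z_s-(1-\alpha)Z_{s+1}$ with $Z_{t+1}=0$. Hence $\alpha^2\sum_{s>r}q(P_s)\le4A$, and likewise for $w'$. The terms with $s\le r$ agree, so
$$|H_w-H_{w'}|\le(A+A')/8 .$$

Each group used after step $r$ is used by only one of the two words, with one possible exception. If both words are longer than $r$, they share the group of step $r+1$, with different letters. Distinct $v_j$ have inner product $-\frac12$. That group therefore contributes at least $\frac12\big(q(Z_{r+1})+q(Z_{r+1}')\big)$ to the squared distance. In all cases,
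$$\|X_w-X_{w'}\|_F^2\ge(A+A')/2\ge4\,|H_w-H_{w'}| .$$

*The function.* Lemma 6 gives $f$ with $\nabla f(X_w)=g$ for every $w$. Let the oracle return $\nabla f(X)+\Xi_t$ at call $t\le T$, and exact gradients afterwards. By induction, the method visits only the points $X_w$ during the first $T$ steps.

The empty word has value $0$, and
$$\langle g,X_w\rangle=-\sum_{s\le t}\big(1-(1-\alpha)^s\big)\operatorname{tr}(P_s\Gamma)\ge-\sum_{s\le t}|\operatorname{tr}(P_s\Gamma)| .$$
The bound on the gap follows from $\inf f\ge\min_wf_w-\frac12\|g\|_F^2$. ∎

### C.2 Proof of Theorem 3

Write $q(P)=\operatorname{tr}(\Lambda P\Sigma P^\top)$. Suppose that $\operatorname{tr}(P\Gamma)^2\le\chi\,q(P)$ for all permitted $P$. With $\Sigma'=\Sigma$, each summand in Lemma 4 is then at most $8\chi/\alpha^2$. Assumption 1 therefore holds whenever
$$\operatorname{tr}(\Lambda^{-1}\Gamma)\le\Delta\qquad\text{and}\qquad T\le\frac{\alpha^2\Delta}{16\chi}.\tag{7}$$

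**Part (a).** Define
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad U=\frac1{\sqrt2}\begin{pmatrix}I\\J\end{pmatrix},\qquad V=\frac1{\sqrt2}\begin{pmatrix}I\\I\end{pmatrix},$$
and let $\Lambda=UU^\top+\delta I$ and $\Sigma=VV^\top+\delta I$. For $P=\operatorname{diag}(B_1,B_2)$ we have $U^\top PV=\frac12(B_1-JB_2)$.

For the upper bound, let $A=\operatorname{diag}(I+J,\,I-J)$. Then $U^\top AV=0$ and $A+A^\top=A^\top A=2I$. Hence $q(A)=8\delta+8\delta^2\le16\delta$. For $P=A/4$, the bound $\|\Lambda\|_{\rm sp}\le2$ gives
$$d_P(\Gamma)\ge\tfrac12\operatorname{tr}\Gamma-\tfrac14\operatorname{tr}\Gamma-\delta .$$
Lemma 2 now yields $\operatorname{tr}\bar\Gamma\le16\Delta/N+4\delta$.

For the lower bound, let $B_1$ and $B_2$ be symmetric. The inner products of $B_1-JB_2$ with $I$ and $J$ are $\operatorname{tr}B_1$ and $-\operatorname{tr}B_2$. The matrices $I$ and $J$ are orthogonal and have squared norm $2$. Thus
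$$q(P)\ge\|U^\top PV\|_F^2\ge\tfrac18\big((\operatorname{tr}B_1)^2+(\operatorname{tr}B_2)^2\big)\ge\tfrac1{16}(\operatorname{tr}P)^2 .$$
Take $\Gamma=\frac{\epsilon^2}2UU^\top$. Then
$$\operatorname{tr}\Gamma=\epsilon^2,\qquad\operatorname{tr}(\Lambda^{-1}\Gamma)\le\epsilon^2,\qquad\operatorname{tr}(P\Gamma)=\frac{\epsilon^2}4\operatorname{tr}P .$$
So (7) applies with $\chi=\epsilon^4$.

**Part (b).** Let $\mu_i=4^i$, $w_i=2^{-i/2}$ and $z_i=2^{i/2}$ for $1\le i\le m$. Set
$$S=\operatorname{diag}(\mu),\qquad\Lambda=ww^\top+\delta I,\qquad\Sigma=\Lambda^{1/2}S\Lambda^{1/2}.$$
Consider
$$B:=\sum_{i,j}\frac{2\cdot2^{i+j}}{4^i+4^j}.$$
Its diagonal terms equal one, and its other terms are at most $2^{1-|i-j|}$. Hence $B\le5m$. As $\delta\to0$ we have $\mathcal C(\Lambda,\Sigma)\to B$, so we can fix $\delta>0$ with $\mathcal C\le6m$.

Let $\Gamma=\frac{\epsilon^2}{m^2}\Lambda^{1/2}zz^\top\Lambda^{1/2}$. Since $w^\top z=m$, we have $\operatorname{tr}\Gamma\ge\epsilon^2$.

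If $P$ is symmetric, so is $Q=\Lambda^{1/2}P\Lambda^{1/2}$. Therefore $q(P)=\sum_{i,j}Q_{ij}^2(\mu_i+\mu_j)/2$. By Cauchy–Schwarz,
$$(z^\top Qz)^2\le q(P)\sum_{i,j}\frac{2z_i^2z_j^2}{\mu_i+\mu_j}=B\,q(P).$$
So (7) applies with $\chi=5\epsilon^4/m^3$, provided that $\epsilon^2\|z\|^2\le m^2\Delta$.

**Part (c).** Use whitened coordinates. Partition the spectrum of $S$ among the intervals $[a_j,2a_j]$, and let $\Pi_1,\dots,\Pi_r$ be the corresponding spectral projectors. Put
$$S^+=\sum_j2a_j\Pi_j,\qquad\Gamma^\circ=\sum_j\Pi_j\Gamma\Pi_j .$$
Then $S\preceq S^+\preceq2S$, and Cauchy–Schwarz gives $\Gamma\preceq r\Gamma^\circ$.

The matrices $\Gamma^\circ$ and $S^+$ commute. Hence $P=\Gamma^\circ(\Gamma^\circ+S^+)^{-1}$ belongs to $\mathcal Q=\{P=P^\top:0\preceq P\preceq I\}$. It also commutes with every $\Pi_j$. By Lemma 1(a),
$$d_P(\Gamma)=d_P(\Gamma^\circ)\ge\psi_{S^+}(\Gamma^\circ)\ge\tfrac12\psi_S(\Gamma^\circ)\ge\frac{\psi_S(r\Gamma^\circ)}{2r^2}.$$
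Since $\operatorname{tr}\Gamma^\circ=\operatorname{tr}\Gamma$, it follows that
$$\max_{P\in\mathcal Q}F_{N,P}(\Gamma)\ge\frac{F_N(r\Gamma^\circ)}{2r^2}.$$

Let $\mathcal B=\{\Gamma\succeq0:\Phi(\Gamma)>V_N(\Phi,10r^2\Delta)\}$. If $\Gamma\in\mathcal B$, then $r\Gamma^\circ\in\mathcal B$ by monotonicity, so $F_N(r\Gamma^\circ)>10r^2\Delta$. Lemma 2 completes the proof. ∎

### C.3 Proof of Theorem 4

Put $a=\alpha^2\sigma^2/64$ and $T=\lfloor am\Delta/(2\epsilon^4)\rfloor$. For a standard basis vector $e_i$, apply Lemma 4 with
$$\Gamma=\epsilon^2e_ie_i^\top,\qquad\Sigma'=\sigma^2I-\Gamma\succeq\tfrac12\sigma^2I .$$
Then $G_tG_t^\top=\sigma^2I$, and $\langle G_s,G_t\rangle=\epsilon^2$ for $s\ne t$. These inner products determine $\|M_t\|_F$. The method therefore uses the same matrices $P_1,\dots,P_T$ for every $i$ and on every trajectory. We may choose $i$ with this sequence in hand.

Let $H_t=\Delta/2+a\sum_{s\le t}\|P_s\|_F^2$. Then
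$$\sum_{s\le T}\frac{a\|P_s\|_F^2}{H_s^2}\le\sum_{s\le T}\Big(\frac1{H_{s-1}}-\frac1{H_s}\Big)\le\frac2\Delta .$$
Hence some $i$ satisfies $\sum_{s\le T}(P_s)_{ii}^2/H_s^2\le2/(am\Delta)$. For this $i$ and every $t\le T$, Cauchy–Schwarz gives
$$\epsilon^2\sum_{s\le t}|(P_s)_{ii}|\le\epsilon^2H_t\sqrt{\frac{2T}{am\Delta}}\le H_t .$$
Each partial sum in Lemma 4 is thus at most $H_t-(H_t-\Delta/2)=\Delta/2$. The gap is at most $\epsilon^2/2+\Delta/2\le\Delta$, and row $i$ of the gradient has norm $\epsilon$ throughout.

For the upper bound, let $x=\|\bar\Gamma\|_{\rm sp}$ for CROSS$(m)$. Theorem 2(b) gives $Nx^2/(x+\sigma^2)\le36\Delta$. Solving this quadratic inequality yields $x\le36\Delta/N+6\sigma\sqrt{\Delta/N}$. ∎
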